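\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bu}{\mathbf{u}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

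\begin{document}
\setlength\parindent{0pt}
\setlength\parskip{4pt}
\title{On the least Lipschitz constant of latent dynamics models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A \textit{latent dynamics model} (LDM) replaces a full order model (FOM) by an ordinary differential equation for an encoded state. Its stability estimates grow exponentially in time, at a rate equal to the Lipschitz constant of the latent vector field, and this constant depends on the encoder. We determine how small it can be. Consider any smooth FOM on a compact forward-invariant domain, and all its exact LDMs with a $C^1$ encoder and any finite latent dimension. The infimum of the Lipschitz constant is the supremum of three kinds of rates: the moduli of the Lyapunov exponents, the angular frequencies of the periodic orbits, and the moduli of the complex exponents of equilibria and periodic orbits. No hyperbolicity or linearizability is assumed. If the encoder is only required to be Lipschitz, the third kind drops out for generic FOMs, so that the inequalities of Gronwall and Yorke are the only obstructions. The proof uses convex duality to turn the absence of a slow encoder into a spectral gap along individual orbits, and then shows that no orbit can carry such a gap.
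\end{abstract}

\section{Introduction}
Semi-discretizing a time-dependent partial differential equation gives a system, the full order model (FOM), that is both large and fast. Reduced order models built from an autoencoder and a neural ODE deal with the size by evolving a small latent state. They are also observed to change the speed: the learned latent equation is often much less stiff than the FOM \cite{Nair,Vij}.

Farenga, Fresca, Brivio and Manzoni \cite{FFBM} formalize these methods as \textit{latent dynamics models} (LDMs), consisting of an encoder $\Psi$, a decoder $\Psi'$ and a latent vector field $\bff_n$. They prove \cite[Section 3.1.2]{FFBM} that, over a time interval of length $T$, an LDM amplifies perturbations by at most
\begin{equation}\label{eq:stab}
\Lip(\Psi')\,\big(\Lip(\Psi)+T\big)\,e^{\Lip(\bff_n)T}.
\end{equation}
Their zero-stability estimate for Runge-Kutta discretizations has the same form. The autoencoder enters \eqref{eq:stab} only through the prefactor, so long-term guarantees are decided by $\Lip(\bff_n)$.

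One FOM has many exact LDMs, and $\Lip(\bff_n)$ varies among them. This raises the question studied here: \textit{how small can the exponent in \eqref{eq:stab} be made by choosing the autoencoder, and which features of the FOM stop it from being smaller?}

\subsection{Contributions}
Let $\lambda$ be the supremum of the moduli of the Lyapunov exponents of the FOM, and $\omega$ that of the angular frequencies of its periodic orbits. Let $\varrho$ be the supremum of the moduli of the eigenvalues at equilibria and of the principal Floquet exponents. We prove that:
\begin{itemize}
\item over exact LDMs with a $C^1$ encoder, $\inf\Lip(\bff_n)=\max\{\lambda,\omega,\varrho\}$, for every smooth FOM (Theorem \ref{thm:smooth});
\item over exact LDMs with a Lipschitz encoder, $\inf\Lip(\bff_n)=\max\{\lambda,\omega\}$, under a generic hypothesis on equilibria and periodic orbits (Theorem \ref{thm:lip}).
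\end{itemize}
Both classes occur in \cite{FFBM}, the first in the perfect embedding assumption and the second in the definition of an LDM. The lower bounds are classical or elementary. The new result is that nothing else obstructs. Transient growth, non-normality, shear and fast aperiodic oscillation can all be absorbed by the autoencoder, simultaneously for all pairs of states, even when the dynamics is chaotic. The latent dimension we obtain is finite and depends only on the dynamics being encoded and on the target constant, but we do not estimate it.

Section \ref{sec:setting} fixes the setting, and Section \ref{sec:main} proves the two formulas. Section \ref{sec:cons} collects consequences and test cases, and Section \ref{sec:concl} lists what remains open.

\subsection{Literature review}
\paragraph{Latent time scales.} The slowing down of latent dynamics is measured numerically in \cite{Nair} and studied for stiff chemistry in \cite{Vij}. The closest work in its aim is \cite{TFN}, which lifts an ODE to a higher dimension by a left-invertible network, trained to minimize the norm of the latent Jacobian. Our formulas give the optimal value of a worst-case, global version of that objective. Time reparameterization \cite{CH} is a different remedy, and we do not allow it.

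\paragraph{Lower bounds.} Yorke \cite{Yorke} proved that the periodic orbits of an $L$-Lipschitz field in Euclidean space have period at least $2\pi/L$. Restrictions imposed by Jacobian bounds on the Floquet spectrum of neural ODEs are discussed in \cite{Matzakos}. Parker and Goluskin \cite{PG} sharpen Yorke's bound by optimizing over the Gram matrix of a family of observables. We use the same convexity. Their inequality concerns the velocity along one orbit, whereas a Lipschitz constant involves all pairs of states.

\paragraph{Embeddings and adapted metrics.} Topological conditions for encoding a flow are given in \cite{KSo}. When a flow embeds in a linear one, the latent constant can be read from a matrix, but on compact invariant sets this forces quasi-periodic motion \cite{KA}. For general systems, adapted Riemannian metrics make instantaneous stretching rates nearly as small as the Lyapunov exponents allow \cite{Bochi}. Such metrics control neither rotation nor distant pairs of points, and they do not detect $\omega$ or $\varrho$. To our knowledge, the least Lipschitz constant of a general flow has not been determined before.

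\paragraph{Borrowed techniques.} The duality between Euclidean embeddings and Poincar\'e inequalities comes from metric geometry \cite{LLR}. Testing a weighted composition operator along a long orbit segment goes back to Mather \cite{Mather}; see also \cite{CL}. The Carleman transform is treated in \cite{ABHN}. Unwinding a linear focus by a bi-Lipschitz spiral map is a known device; see \cite{KSt}.

\section{Towards an intrinsic latent time scale}\label{sec:setting}

\subsection{Problem formulation}
We consider a FOM
\begin{equation}\label{eq:FOM}
\dot\bu_h(t)=\bff_h(\bu_h(t)),\qquad \bff_h\in C^\infty(\R^{N_h};\R^{N_h}),
\end{equation}
with flow $\varphi_t$. Parameters, and the phase of a periodic forcing, may be appended to the state. Norms and Lipschitz constants are Euclidean.

Let $\cM\subset\R^{N_h}$ be a smooth embedded submanifold without boundary, of dimension $d\ge1$, to which $\bff_h$ is tangent. The choice $\cM=\R^{N_h}$ is allowed. The states to be reproduced form a nonempty set $\cS\subset\cM$, and we assume throughout that
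\[
\cS \text{ is compact, is the closure of its interior in }\cM,\text{ and }\varphi_t(\cS)\subset\cS\text{ for }t\ge0 .
\]
Closed invariant manifolds and forward-invariant balls are examples. Forward invariance is what time extrapolation requires. Without it the question may be trivial: on an embedded finite-horizon solution manifold, time and parameters can serve as latent coordinates, and then $\bff_n$ is constant.

\begin{definition}[Exact LDM]\label{def:exact}
Lipschitz maps $\Psi:\R^{N_h}\to\R^n$, $\Psi':\R^n\to\R^{N_h}$ and $\bff_n:\R^n\to\R^n$ form an \textit{exact LDM} on $\cS$ if
\begin{equation}\label{eq:exact}
\Psi'(\Psi(x))=x,\qquad \frac{d}{dt}\Psi(\varphi_tx)=\bff_n(\Psi(\varphi_tx)),\qquad \forall x\in\cS,\ t\ge0 .
\end{equation}
We denote by $L_{\Lip}$ the infimum of $\Lip(\bff_n)$ over all $n$ and all exact LDMs, and by $L_{C^1}$ the infimum over those with $\Psi\in C^1$.
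\end{definition}

Thus the latent state equals the encoded FOM state at all times, as in the consistency analysis of \cite[Section 3.2]{FFBM}. Corollary \ref{cor:ivp} treats models without this property. Letting $\bff_n$ depend on time gains nothing, because every $x\in\cS$ is an initial datum and so $\bff_n(0,\cdot)$ already satisfies \eqref{eq:exact}.

\subsection{Dynamical rates}
All linearizations below act on $T\cM$. Periodic orbits are understood to be nonconstant.

\begin{definition}[Dynamical rates]
With the convention $\sup\emptyset=0$:
\begin{enumerate}[(i)]
\item $\lambda$ is the supremum of the absolute values of all Lyapunov exponents of all ergodic invariant probability measures on $\cS$;
\item $\omega$ is the supremum of $2\pi/\tau$ over the least periods $\tau$ of the periodic orbits in $\cS$;
\item $\varrho$ is the supremum of $|s|$, where $s$ is either an eigenvalue of $D\bff_h$ at an equilibrium in $\cS$, or $s=\tau^{-1}\Log m$ for an eigenvalue $m$ of $D\varphi_\tau(x)$ at a point $x\in\cS$ of least period $\tau$.
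\end{enumerate}
Here $\Log m=\log|m|+i\Arg m$, with $\Arg m\in(-\pi,\pi]$.
\end{definition}

The next hypothesis is used only for Lipschitz encoders.

\begin{definition}[Hypothesis (H)]
Every equilibrium in $\cS$ is hyperbolic, and near it $\bff_h|_\cM$ is $C^\infty$-conjugate to a linear field that is diagonalizable over $\CC$. The same holds for the Poincar\'e map of every periodic orbit in $\cS$.
\end{definition}

By Sternberg's theorem \cite{Sternberg}, (H) holds if the corresponding linear parts are hyperbolic with simple, nonresonant eigenvalues. This is a generic condition of Kupka-Smale type. It refers to a fixed parameter value, since appended parameters are neutral directions.

\section{Characterization of the least Lipschitz constant}\label{sec:main}

\begin{theorem}\label{thm:smooth}
It holds that
\[
L_{C^1}=\max\{\lambda,\omega,\varrho\}.
\]
For every larger $L$ there is an exact LDM with $\Lip(\bff_n)\le L$ in which $\Psi$, $\Psi'$ and $\bff_n$ are of class $C^\infty$.
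\end{theorem}

\begin{theorem}\label{thm:lip}
It holds that $L_{\Lip}\ge\max\{\lambda,\omega\}$, with equality under \textnormal{(H)}.
\end{theorem}

\subsection{Lower bounds}

\begin{proposition}\label{prop:lower}
Every exact LDM has $\Lip(\bff_n)\ge\max\{\lambda,\omega\}$. If $\Psi\in C^1$, then also $\Lip(\bff_n)\ge\varrho$.
\end{proposition}

\begin{proof}
Put $L=\Lip(\bff_n)$ and $K=\Lip(\Psi)\Lip(\Psi')$. For distinct $x,y\in\cS$, the curve $w(t)=\Psi(\varphi_tx)-\Psi(\varphi_ty)$ never vanishes and satisfies
\begin{equation}\label{eq:w}
\|w(t_2)-w(t_1)\|\le L\int_{t_1}^{t_2}\|w\|\,dt,\qquad 0\le t_1\le t_2 .
\end{equation}
By Gronwall's lemma, $\|\varphi_tx-\varphi_ty\|/\|x-y\|$ lies between $K^{-1}e^{-Lt}$ and $Ke^{Lt}$. The same bounds follow for $\|D\varphi_t(x)v\|$ with $\|v\|=1$, first at interior points and then on $\cS$ by continuity. Hence $\lambda\le L$.

Next, let $w$ be any nonvanishing continuous curve in $\CC^n$ with \eqref{eq:w} and $w(\tau)=mw(0)$. Writing $w=e^ru$ with $\|u\|=1$, we have $\dot r^2+\|\dot u\|^2\le L^2$ almost everywhere. Over $[0,\tau]$ the function $r$ changes by $\log|m|$, and $u$ joins two points at spherical distance $|\Arg m|$. Therefore
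\begin{equation}\label{eq:log}
|\Log m|\le L\tau .
\end{equation}
If $x$ has least period $\tau$ and $y=\varphi_{\tau/2}x$, then $w(\tau/2)=-w(0)$. This gives Yorke's bound $2\pi/\tau\le L$.

Let now $\Psi\in C^1$. Dividing by $\|x-y\|$ and passing to the limit as before, we find that $w(t)=D\Psi(\varphi_tx)D\varphi_t(x)v$ is nonvanishing and satisfies \eqref{eq:w}, for all $x\in\cS$ and $0\ne v\in T_x\cM$. Adding the inequalities $\|\dot w\|^2\le L^2\|w\|^2$ for real and imaginary parts extends this to complex $v$. For an eigenvector at an equilibrium, $w(t)=e^{st}w(0)$, so $|s|\le L$. For an eigenvector of $D\varphi_\tau(x)$ we apply \eqref{eq:log}.
\end{proof}

\subsection{Existence of slow encoders}
The argument needs orbits defined for all real times. The following lemma, proved in Appendix \ref{app:ext}, supplies a past without creating new growth. We write $\TT=\R/2\pi\mathbb{Z}$.

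\begin{lemma}\label{lem:ext}
There are a closed $d$-manifold $W$, containing a neighborhood of $\cS$ in $\cM$, and a smooth vector field $F$ on $M=W\times\TT$, whose flow we still denote by $\varphi_t$, such that:
\begin{enumerate}[(a)]
\item on $\cS\cong\cS\times\{0\}$ and for $t\ge0$, this flow is the FOM flow;
\item near $\cS\times\TT$, the $W$-component of $F$ is a smooth multiple of $\bff_h$;
\item for every $a>\lambda$ there is $C_a$ with $\Lip(\varphi_t)\le C_ae^{a|t|}$ on $M$, for all $t\in\R$.
\end{enumerate}
\end{lemma}

Distances on $M$ are taken from a smooth Euclidean embedding; on $\cS$ they are equivalent to the original ones. We write $F\psi=\frac{d}{dt}\psi\circ\varphi_t|_{t=0}$ and treat two cases together:
\begin{itemize}
\item[(S)] $L>\max\{\lambda,\omega,\varrho\}$, and $\cD=C^\infty(M;\CC)$;
\item[(L)] (H) holds, $L>\max\{\lambda,\omega\}$, and $\cD$ is the space of $\psi:M\to\CC$ such that $F^k\psi$ exists and is Lipschitz for every $k\ge0$.
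\end{itemize}
In both cases $\cD$ contains the smooth functions, and is stable under $F$, conjugation and composition with $\varphi_t$.

\begin{proposition}\label{prop:upper}
In either case there are $n\in\mathbb N$, $c>0$ and $\Psi:M\to\R^n$, with components in $\cD$, such that
\begin{equation}\label{eq:goal}
\|F\Psi(x)-F\Psi(y)\|^2+c\,\|x-y\|^2\le L^2\,\|\Psi(x)-\Psi(y)\|^2,\qquad\forall x,y\in\cS .
\end{equation}
\end{proposition}

\begin{proof}
We suppose that no such $\Psi$ exists and reach a contradiction in five steps. Fix $a\in(\lambda,L)$ and let $\DD=\{z\in\CC:|z|<L\}$.

\medskip
(i) \textit{A Poincar\'e inequality by duality.}

For distinct $x,y\in\cS$, call $p_{x,y}(\psi)=(\psi(x)-\psi(y))/\|x-y\|$ a \textit{chord}. Let $X$ be the closure of the set of chords under pointwise convergence on $\cD$. Each $p\in X$ is linear with $|p(\psi)|\le C\Lip(\psi)$, and $X$ is compact by Tychonoff's theorem. Passing to a subnet along which $x$, $y$ and $(x-y)/\|x-y\|$ converge shows that $p$ is of one of two types. Either it is a chord, or it is a limit of chords shrinking to a point $x\in\cS$. In the latter case there is a unit vector $v\in T_x\cM$ with $p(\psi)=d\psi_x(v)$ for smooth $\psi$, and we say that $p$ \textit{lies over} $(x,v)$.

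The functions
\[
p\mapsto\sum_{j=1}^n\big(L^2p(\psi_j)^2-p(F\psi_j)^2\big),\qquad n\in\mathbb N,\quad \psi_j\in\cD\text{ real},
\]
form a convex cone in $C(X;\R)$. A strictly positive member would give \eqref{eq:goal}. The cone is therefore disjoint from the open cone of strictly positive functions. By the Hahn-Banach and Riesz theorems, there is a Radon probability measure $\nu$ on $X$ with
\begin{equation}\label{eq:poincare}
\int_X|p(F\psi)|^2\,d\nu\ \ge\ L^2\int_X|p(\psi)|^2\,d\nu,\qquad\forall\psi\in\cD .
\end{equation}
For complex $\psi$ this follows by adding real and imaginary parts.

\medskip
(ii) \textit{A spectral gap along almost every orbit.}

Define the signal $\sigma_\psi(t,p)=p(\psi\circ\varphi_t)$. Taylor's formula along the flow shows that $t\mapsto\sigma_\psi(t,\cdot)\in C(X)$ is differentiable with derivative $\sigma_{F\psi}$. By Lemma \ref{lem:ext}(c) it is $O(e^{a'|t|})$ for some $a'<a$. Let $H$ be the closure of $\{\sigma_\psi:\psi\in\cD\}$ in
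\[
L^2\big(\R,\,e^{-2a|t|}dt;\,L^2(\nu)\big).
\]
The time shifts $U_r$ map $\sigma_\psi$ to $\sigma_{\psi\circ\varphi_r}$. They form a strongly continuous group on $H$ with $\|U_r\|\le e^{a|r|}$, whose generator $A=d/dt$ satisfies $A\sigma_\psi=\sigma_{F\psi}$. Applying \eqref{eq:poincare} to $\psi\circ\varphi_t$ and integrating in $t$ gives
\begin{equation}\label{eq:poincareH}
\|\sigma_{F\psi}\|_H\ge L\,\|\sigma_\psi\|_H .
\end{equation}
A subspace of the domain of a generator that is dense and invariant under the semigroup is a core \cite[Proposition II.1.7]{EN}. Hence $\|Ag\|\ge L\|g\|$ on the whole domain of $A$.

Consequently $\|(z-A)^{-1}\|\le(L-|z|)^{-1}$ at every resolvent point $z\in\DD$. Since the resolvent blows up near the spectrum, the resolvent points form a subset of $\DD$ that is both open and closed. This subset contains the interval $(a,L)$, so it is all of $\DD$.

Elements of the domain of $A$ are locally $H^1$ in $t$, so evaluation at $t=0$ is continuous in the graph norm. Thus $G(z)=((z-A)^{-1}\sigma_\psi)(0)$ is holomorphic on $\DD$ with values in $L^2(\nu)$. For $|\re z|>a$, the integral formula for the resolvent identifies it with the Carleman transform
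\begin{equation}\label{eq:carleman}
\hat\sigma_\psi(z,p)=
\begin{cases}
\ \ \int_0^\infty e^{-zt}\sigma_\psi(t,p)\,dt, & \re z>a,\\[3pt]
-\int_{-\infty}^0e^{-zt}\sigma_\psi(t,p)\,dt, & \re z<-a .
\end{cases}
\end{equation}
Write $G(z)=\sum_kg_kz^k$, so that $\sum_k\|g_k\|r^k<\infty$ for all $r<L$. For $\nu$-almost every $p$, the series $\sum_kg_k(p)z^k$ converges on $\DD$ and equals $\hat\sigma_\psi(z,p)$ at all rational $z$ with $a<|z|<L$. By the identity theorem, for each $\psi\in\cD$ and almost every $p$,
\begin{equation}\label{eq:gap}
\text{both branches of }\hat\sigma_\psi(\cdot,p)\text{ continue to one holomorphic function on }\DD .
\end{equation}
We use \eqref{eq:gap} for countably many $\psi$: a $C^1$-dense sequence in $C^\infty(M;\CC)$ and, in case (L), the functions built at the end of step (iv). Call $p$ \textit{gapped} if \eqref{eq:gap} holds for all of them. Almost every $p$ is gapped.

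\medskip
(iii) \textit{No chord is gapped.}

Suppose that $p=p_{x,y}$ is gapped. Its signals are bounded, so the integrals \eqref{eq:carleman} are holomorphic for $\re z\neq0$, and agree with the continuation on both half-discs. Hence, as $\epsilon\downarrow0$,
\[
\int_\R e^{-\epsilon|t|}e^{-i\xi t}\sigma_\psi(t,p)\,dt=\hat\sigma_\psi(\epsilon+i\xi,p)-\hat\sigma_\psi(-\epsilon+i\xi,p)\longrightarrow0,
\]
locally uniformly in $\xi\in(-L,L)$. Choose $\phi\in C_c^\infty(-L,L)$ equal to $1$ on $[-\omega,\omega]$, and put $k(t)=\frac1{2\pi}\int\phi(\xi)e^{-i\xi t}d\xi$. Integrating against $\phi$, we obtain
\begin{equation}\label{eq:meas}
\int_\R k(t)\,\psi(\varphi_tx)\,dt=\int_\R k(t)\,\psi(\varphi_ty)\,dt .
\end{equation}
By density this is an equality of finite measures on $M$, so it holds for all bounded Borel $\psi$.

Take for $\psi$ the indicator of the orbit of $x$. As $\int k=1$, we get $y=\varphi_rx$ for some $r\ne0$, and in particular $x$ is not an equilibrium. If the orbit is not periodic, then $t\mapsto\varphi_tx$ is injective and \eqref{eq:meas} gives $k(t)=k(t-r)$. This is impossible for a nonzero Schwartz function. If the orbit has least period $\tau$, put $\xi=2\pi/\tau\le\omega$ and take $\psi(\varphi_tx)=e^{i\xi t}$. Then \eqref{eq:meas} reads $1=e^{i\xi r}$, which gives $y=x$, a contradiction.

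\medskip
(iv) \textit{No gapped $p$ lies over an equilibrium or a periodic point.}

Let $p$ be gapped and lie over $(x,v)$. By Lemma \ref{lem:ext}(a), for smooth $\psi$ and $t\ge0$ we have $\sigma_\psi(t,p)=d\psi(D\varphi_tv)$, where $D\varphi_t$ is the linearized FOM flow.

\textit{Case} (S). If $x$ is an equilibrium with Jacobian $J$, then $\hat\sigma_\psi(z,p)=d\psi_x\big((z-J)^{-1}v\big)$ for $\re z>a$. The rational function $(z-J)^{-1}v$ is nonzero and vanishes at infinity, so it has a pole. This pole lies in $\DD$ because $\varrho<L$, contradicting \eqref{eq:gap}.

If $x$ has least period $\tau$, put $P=D\varphi_\tau(x)$. Summing over periods gives, for $\re z>a$,
\begin{equation}\label{eq:floquet}
\hat\sigma_\psi(z,p)=\int_0^\tau e^{-zt}\,d\psi\Big(D\varphi_t\,(I-e^{-z\tau}P)^{-1}v\Big)\,dt .
\end{equation}
Since $P$ is invertible, the nonzero rational function $\zeta\mapsto(I-\zeta P)^{-1}v$ vanishes at infinity. It therefore has a pole $1/m$, with $m$ an eigenvalue of $P$. Put $z_0=\tau^{-1}\Log m$ if $m\ne1$, and $z_0=2\pi i/\tau$ if $m=1$. Then $0<|z_0|<L$, and $(I-e^{-z\tau}P)^{-1}v$ has a pole at $z_0$, with leading coefficient $w\neq0$. By \eqref{eq:gap}, the meromorphic function \eqref{eq:floquet} has no pole there, so
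\[
\int_0^\tau e^{-z_0t}\,d\psi(D\varphi_tw)\,dt=0 .
\]
By density this holds for all smooth $\psi$. Take a short flow box around $\varphi_{\tau/2}x$, with coordinates $(t,y_1,\dots,y_d)$ in which $F=\partial_t$ and the orbit is the axis $y=0$. There $D\varphi_tw$ has constant components $(w_0,\dots,w_d)$. Test with functions supported in the box and equal near the axis to $k(t)y_j$, or to $k(t)$, where $\int e^{-z_0t}k\,dt\ne0$. This gives $w_j=0$ for $j\ge1$, and $z_0w_0=0$. Hence $w=0$, a contradiction.

\textit{Case} (L). By hyperbolicity, $\cS$ contains countably many equilibria and periodic orbits $\gamma$. Near each $\gamma$ in $\cM$ there are smooth complex functions $\ell_j$ vanishing on $\gamma$, and a smooth real function $g$ equal to $1$ on $\gamma$, such that
\[
d\ell_j(\bff_h)=g\,s_j\,\ell_j,\qquad 0<|\re s_j|\le\lambda,\qquad \bigcap_j\ker d\ell_j=\R\,\bff_h\ \text{ on }\gamma .
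\]
At an equilibrium, these are the diagonalizing coordinates of (H), with $g=1$. At a periodic orbit, extend the time parameter of $\gamma$ to a smooth function $\vartheta$ with values in $\R/\tau\mathbb Z$, and put $g=d\vartheta(\bff_h)$. The flow of $\bff_h/g$ returns to the section $\{\vartheta=0\}$ in time exactly $\tau$. By (H), this section has coordinates $\ell_j$ that the return map multiplies by numbers $e^{s_j\tau}$. We extend them along the flow of $\bff_h/g$ with the factor $e^{s_jt}$.

For real $\beta$, the map $\zeta\mapsto\zeta|\zeta|^{i\beta}$ is Lipschitz on $\CC$, and its inverse is obtained by changing the sign of $\beta$. Set
\[
\psi_j=\ell_j\,|\ell_j|^{i\beta_j},\qquad \beta_j=-\im s_j/\re s_j .
\]
The derivative of $\psi_j$ along $\bff_h$ is $g\,(\re s_j)\,\psi_j$. Multiply $\psi_j$ by a cutoff equal to $1$ near $\gamma$ and regard it as a function on $W\times\TT$. By Lemma \ref{lem:ext}(b), all its $F$-derivatives are smooth multiples of $\ell_j|\ell_j|^{i\beta_j}$, so it belongs to $\cD$. These are the functions announced in step (ii).

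Let $x\in\gamma$ and $t\ge0$. On $\cS$ near $x$, the function $\psi_j\circ\varphi_t$ is $\psi_j$ times a smooth function whose value at $x$ is $e^{t\re s_j}$. Since $\psi_j(x)=0$, we get $\sigma_{\psi_j}(t,p)=e^{t\re s_j}p(\psi_j)$. Its transform is $p(\psi_j)/(z-\re s_j)$, so \eqref{eq:gap} forces $p(\psi_j)=0$. As the spiral map is bi-Lipschitz, $d\ell_j(v)=0$ for all $j$, that is, $v\in\R\,\bff_h(x)$. At an equilibrium this contradicts $\|v\|=1$. At a periodic point it gives $Pv=v$, and the argument of case (S) applies with $m=1$, where it needs only $\omega<L$.

\medskip
(v) \textit{The remaining tangent vectors.}

By (iii) and (iv), $\nu$ induces a probability measure $\bar\nu$ on unit tangent vectors $(x,v)$, and almost surely $x$ is neither an equilibrium nor periodic. For smooth $\psi$,
\[
\|\sigma_\psi\|_H^2=\int\!\!\int_\R e^{-2a|u|}\,|d\psi(D\varphi_uv)|^2\,du\,d\bar\nu(x,v).
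\]
Pick $(x_0,v_0)$ in the support of $\bar\nu$ with $t\mapsto\varphi_tx_0$ injective, and pick $R$ with $a+\pi/R<L$. For a small enough transversal ball $B$ centered at $x_0$, there is an embedded flow box with coordinates $(t,y)\in[-R,R]\times\bar B$ in which $F=\partial_t$. Fix $\chi\in C_c^\infty(B)$ with $\chi\ge0$ and $\chi(0)=1$. For each of the one-forms $\alpha=dt,dy_1,\dots,dy_d$, define
\[
\rho_\alpha(t)=\int\sum_u e^{-2a|u+t|}\,\big|(\chi\alpha)(D\varphi_uv)\big|^2\,d\bar\nu(x,v),\qquad |t|<R,
\]
where $u$ runs over the times at which $\varphi_ux\in\{0\}\times B$. The form $\chi\alpha$ is invariant under the flow inside the box. Hence, for bounded measurable $k=k(t)$,
\[
\int\!\!\int_\R e^{-2a|u|}\,\big|(k\chi\alpha)(D\varphi_uv)\big|^2\,du\,d\bar\nu=\int_{-R}^R|k|^2\rho_\alpha\,dt<\infty .
\]
The definition gives $\rho_\alpha(t_1)\le e^{2a|t_1-t_2|}\rho_\alpha(t_2)$. So either $\rho_\alpha\equiv0$, or $\rho_\alpha=e^{2V}$ with $\Lip(V)\le a$. By the choice of $(x_0,v_0)$, not all the $\rho_\alpha$ vanish.

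Suppose first that some $\rho_{dy_j}$ is nonzero. For $k\in C_c^\infty(-R,R)$ take $\psi=\epsilon\,k(t)\chi(y)e^{iy_j/\epsilon}$. Then $d\psi=ie^{iy_j/\epsilon}k\chi\,dy_j+O(\epsilon)$ uniformly, and the same holds for $F\psi$ with $k'$ in place of $k$. Letting $\epsilon\to0$ in \eqref{eq:poincareH} gives
\begin{equation}\label{eq:oned}
\int_{-R}^R|k'|^2e^{2V}dt\ \ge\ L^2\int_{-R}^R|k|^2e^{2V}dt ,
\end{equation}
with $e^{2V}=\rho_{dy_j}$.

Suppose instead that all $\rho_{dy_j}$ vanish. Since $d\chi=0$ wherever $\chi=0$, the form $d\chi$ then contributes nothing to the norms. Take $\psi=\chi(y)\int_{-R}^tk$, where $k\in C_c^\infty(-R,R)$ has integral zero. Now \eqref{eq:poincareH} is \eqref{eq:oned} with $e^{2V}=\rho_{dt}$.

In both situations, by density, \eqref{eq:oned} holds for all $k\in H_0^1(-R,R)$ of integral zero. Choose a nonzero combination $q$ of $\cos(\pi t/2R)$ and $\sin(\pi t/R)$ such that $k=e^{-V}q$ has integral zero. In $L^2(-R,R)$ we obtain
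\[
L\|q\|\le\|q'-V'q\|\le(\pi/R+a)\|q\|,
\]
which contradicts the choice of $R$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:smooth} and \ref{thm:lip}]
The lower bounds are Proposition \ref{prop:lower}. For the upper bounds, take $\Psi$ from Proposition \ref{prop:upper}, and extend $\Psi|_\cS$ to a Lipschitz map on $\R^{N_h}$, smooth in case (S). By \eqref{eq:goal}, the assignments $\Psi(x)\mapsto x$ and $\Psi(x)\mapsto F\Psi(x)$ are well defined and Lipschitz on $\Psi(\cS)$, the second with constant at most $L$. Kirszbraun's theorem \cite{Kirszbraun} extends a Lipschitz map from a subset of one Euclidean space into another without increasing its constant. It provides $\Psi'$ and $\bff_n$, and \eqref{eq:exact} holds by Lemma \ref{lem:ext}(a). In case (S), Appendix \ref{app:smooth} makes $\Psi'$ and $\bff_n$ smooth, with an arbitrarily small increase of $\Lip(\bff_n)$.
\end{proof}

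\begin{remark}
In case (S), inequality \eqref{eq:goal} survives $C^2$-small changes of $\Psi$, with a smaller $c$. Networks with one hidden $\tanh$ layer are dense in $C^2$ on compact sets \cite{Pinkus}, so the encoder in Theorem \ref{thm:smooth} can be such a network. For fixed hidden weights, \eqref{eq:goal} is a family of linear constraints on the Gram matrix of the output weights.
\end{remark}

\section{Consequences and test cases}\label{sec:cons}

\subsection{Stability of LDMs}
By Theorem \ref{thm:smooth}, for any $L>\max\{\lambda,\omega,\varrho\}$ a single smooth LDM satisfies \eqref{eq:stab} with exponential factor $e^{LT}$, on every horizon $T$. The gain passes to the time-discrete model. For Ralston's second-order scheme, used in \cite{FFBM}, the increment function has Lipschitz constant at most $L+\frac12L^2\Delta t$, and this is the rate in the zero-stability estimate. In common regimes the formulas simplify.

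\begin{corollary}\label{cor:regimes}
\begin{enumerate}[(i)]
\item If every orbit in $\cS$ approaches the set of equilibria, then $L_{C^1}$ is the largest spectral radius of the Jacobian at an equilibrium, whatever the transients.
\item If $\cS$ contains no equilibrium, then $L_{\Lip}\le L_{C^1}\le\frac{\sqrt5}{2}L_{\Lip}$.
\item If $\cS$ contains neither equilibria nor periodic orbits, then $L_{\Lip}=L_{C^1}=\lambda$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), Poincar\'e recurrence shows that the ergodic measures are Dirac masses at equilibria, so $\omega=0$ and $\lambda\le\varrho$. In (ii), $\tau^{-2}|\Log m|^2\le\lambda^2+\omega^2/4$. In (iii), $\omega=\varrho=0$.
\end{proof}

The definition of an LDM in \cite{FFBM} applies the encoder only to the initial datum. With that freedom, oscillations cost nothing, even if the latent states must stay bounded.

\begin{corollary}\label{cor:ivp}
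For every $L>\lambda$ there are smooth Lipschitz maps $\Psi,\Psi',\bff_n$, with $\Lip(\bff_n)\le L$, such that the solutions of $\dot\bu_n=\bff_n(\bu_n)$, $\bu_n(0)=\Psi(x)$, remain in a fixed compact set and satisfy $\Psi'(\bu_n(t))=\varphi_tx$ for all $x\in\cS$ and $t\ge0$. Conversely, in any such model $\Lip(\bff_n)$ is at least every Lyapunov exponent. Thus the infimum in this class is $\lambda$ whenever the Lyapunov spectra are symmetric about zero.
\end{corollary}

\begin{proof}
The product of the FOM with an irrational linear flow on $\TT^2$ has the same $\lambda$, and has no equilibria or periodic orbits. Apply Theorem \ref{thm:smooth} on $\cS\times\TT^2$, encode $x$ as $(x,0)$, and discard the torus component after decoding. The converse follows from $\Lip(\varphi_t|_\cS)\le\Lip(\Psi')\Lip(\Psi)e^{\Lip(\bff_n)t}$.
\end{proof}

\subsection{Test cases}
\paragraph{Diffusion.} Let $\bff_h(\bu)=-A_h\bu$ with $A_h$ symmetric positive definite. Let $\cM$ be the span of the first $d$ eigenvectors, and $\cS$ its unit ball. Both infima equal the $d$-th smallest eigenvalue. An exact LDM removes diffusive stiffness only by leaving the fast directions out of $\cM$.

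\paragraph{Oscillatory and chaotic motion.} The linear flow on $\TT^2$ with velocity $c\,(k_1,k_2)$, for $c>0$ and coprime integers $k_1,k_2$, has $L_{C^1}=c$. In an irrational direction $L_{C^1}=0$ at any speed. The infimum is then not attained, since a constant field has no bounded nonconstant orbit. On the unit tangent bundle of a closed orientable hyperbolic surface, the horocycle flow also has $L_{C^1}=0$. The geodesic flow has $L_{C^1}=\max\{1,2\pi/\tau_0\}$, where $\tau_0$ is the length of the shortest closed geodesic. These last two flows are mixing, so neither embeds in a linear one.

\paragraph{Regularity of the encoder.} For $\dot z=(-1+i\beta)z$ on the unit disc, $L_{C^1}=\sqrt{1+\beta^2}$ and $L_{\Lip}=1$. Hence Corollary \ref{cor:regimes}(ii) fails in the presence of equilibria.

For $\dot z=iz-|z|^2z$ on the unit disc, $\lambda=\omega=0$ but $L_{\Lip}=1$, so (H) cannot simply be deleted from Theorem \ref{thm:lip}. Indeed, magnifying an exact LDM by $1/\epsilon$ around $0$ and $\Psi(0)$ gives an exact LDM of $\dot z=iz-\epsilon^2|z|^2z$ with the same Lipschitz constants. By the Arzel\`a-Ascoli theorem we obtain one for $\dot z=iz$, whence $\Lip(\bff_n)\ge1$. The reverse inequality follows from Theorem \ref{thm:smooth}.

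\paragraph{Role of the latent dimension.} Changes of variables alone do not reach the infimum. Let $\cS\subset\R^3$ be a ball containing a tubular neighborhood of a knot of bridge number $b$, with coordinates $(\vartheta,y)\in\TT\times B$. Put $\bff_h=\chi(y)\partial_\vartheta$ in the tube and $\bff_h=0$ elsewhere, where $\chi\in C_c^\infty(B;[0,1])$ and $\chi(0)=1$. The Jacobian vanishes at all equilibria and all monodromy matrices are unipotent, so $\lambda=\varrho=0$ and $L_{C^1}=\omega=1$.

Now take an exact LDM with $n=3$ and a $C^1$ encoder. The encoder embeds the ball, so it maps the core orbit to the same knot or its mirror image. The latent velocity along this orbit satisfies \eqref{eq:w}, so the total curvature is at most $2\pi\Lip(\bff_n)$. By Milnor's theorem \cite{Milnor} it is at least $2\pi b$. Hence $\Lip(\bff_n)\ge b$, and $b$ can be arbitrarily large.

\section{Conclusions}\label{sec:concl}
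The best exponent in the stability estimate of an exact LDM is an invariant of the full order dynamics. It equals $\max\{\lambda,\omega,\varrho\}$ for $C^1$ encoders and, generically, $\max\{\lambda,\omega\}$ for Lipschitz ones. Every other contribution to the Lipschitz constant of the FOM can be moved into the autoencoder, where it affects only the prefactor of the estimate.

Three questions are left open. First, the duality argument bounds neither the latent dimension nor $\Lip(\Psi)\Lip(\Psi')$, and we do not know whether a dimension depending only on $d$ suffices. Second, when (H) fails we know in general only that $L_{\Lip}$ lies between the two maxima. Third, in the class of Corollary \ref{cor:ivp} our bounds do not meet when contraction is stronger than expansion.

\appendix
\section{Additional proofs}

\subsection{Proof of Lemma \ref{lem:ext}}\label{app:ext}
Choose a compact $d$-dimensional submanifold of $\cM$, possibly with boundary, that contains $\cS$ in its interior, and let $W$ be its double. Let $F_0$ be a smooth field on $W$ equal to $\bff_h$ near $\cS$, and let $b:W\to[0,\infty)$ be a smooth function with zero set $\cS$. With $\eta(\theta)=\cos^2(\theta/2)$, define $F$ on $W\times\TT$ by
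\[
\dot x=\eta(\theta)F_0(x),\qquad\dot\theta=\eta(\theta)\,b(x).
\]
Properties (a) and (b) are immediate.

Consider an ergodic probability measure of $F$. The set $\{\theta=\pi\}$ consists of equilibria with zero Jacobian, so a measure carried by it has zero exponents. Otherwise the measure is carried by $\{-\pi<\theta<\pi\}$, where $\theta$ is bounded and nondecreasing along orbits. Invariance forces $\eta b=0$ almost everywhere, and ergodicity makes $\theta$ constant. The measure is thus an ergodic measure of the FOM on $\cS$, placed at some level $\theta$. Since $b\ge0$, both $b$ and $db$ vanish on $\cS$. The variational equation is therefore block triangular, and its exponents are $0$ together with $\eta(\theta)$ times those of the FOM. All exponents of $F$ thus lie in $[-\lambda,\lambda]$.

For a smooth flow on a closed manifold, $\lim_{t\to\infty}t^{-1}\log\max\|D\varphi_t\|$ equals the supremum of the top Lyapunov exponents of the ergodic measures \cite{Schreiber,SS}. Applying this to $F$ and $-F$ gives $\max\|D\varphi_t\|\le C_ae^{a|t|}$ for every $a>\lambda$. Euclidean and geodesic distances are equivalent on each component of $M$, and distinct components are a positive distance apart. This proves (c). \qed

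\subsection{Smoothness of the decoder and of the latent field}\label{app:smooth}
Let $\Psi$ be smooth and satisfy \eqref{eq:goal}. Restrict it to $\cM$ and put $Y=D\Psi\,\bff_h$, which equals $F\Psi$ on $\cS$. Shrinking chords at interior points and using continuity, we get
\[
\|DY(x)v\|^2+c\|v\|^2\le L^2\|D\Psi(x)v\|^2,\qquad x\in\cS,\ v\in T_x\cM .
\]
Since $\Psi$ is also injective on $\cS$, it embeds a neighborhood of $\cS$ as a submanifold of $\R^n$. Let $\Pi$ be the normal projection onto this submanifold. Multiplying $\Psi^{-1}\circ\Pi$ by a cutoff gives a smooth decoder.

The field $g=Y\circ\Psi^{-1}\circ\Pi$ is smooth near the compact set $\Psi(\cS)$. On that set it is $L$-Lipschitz and satisfies $\|Dg\|\le L$. Given $\epsilon>0$, it is therefore $(L+\epsilon)$-Lipschitz on some neighborhood $U$: the derivative bound handles close pairs, and uniform continuity handles the others. Extend $g|_U$ to $\R^n$ by Kirszbraun's theorem, and let $g_\delta$ be the mollification of the extension at scale $\delta$. With $\chi\in C_c^\infty(U;[0,1])$ equal to $1$ near $\Psi(\cS)$, put
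\[
\bff_n=\chi g+(1-\chi)g_\delta .
\]
This field is smooth, agrees with $g$ on $\Psi(\cS)$, and has $\|D\bff_n\|\le L+\epsilon+O(\delta)$. \qed

\end{document}
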